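# Stability radius of a Pareto optimal solution to a vector integer problem with fixed surcharges: a complexity dichotomy for Hölder metrics in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known formulas for the stability radius of a Pareto optimal solution contain a minimum over all other feasible solutions. We determine when this enumeration can be avoided if the feasible solutions are the integer points of a polytope and the number of variables is fixed. Perturbations are measured by the $l_p$ norm within each criterion and by the $l_r$ norm across the criteria, where $p$ and $r$ are fixed and rational or infinite. The radius can be computed to $k$ binary places in time polynomial in $k$ and the input length if one of the exponents is $1$ or $\infty$, if $p\ge 2$ and $2\le r\le 3$, or if $(p,r)=(3/2,3)$. For every other pair the task is NP-hard, already with six variables and four criteria. For $p=r$ the polynomial cases are therefore $p=1$, $2\le p\le 3$ and $p=\infty$.

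**AMS Mathematics Subject Classification:** 90C10, 90C29, 90C31, 90C60.

**Keywords and phrases:** vector integer programming, fixed surcharges, efficient solution, stability radius, Hölder metric, fixed dimension, NP-hardness.

## 1 Introduction

The coefficients of a discrete optimization model are seldom known exactly, so one needs to know how much error a chosen solution can tolerate. For a Pareto optimal solution this is measured by the stability radius, the distance from the given coefficients to those for which the solution is dominated.

Emelichev, Karelkina and Kuzmin [1] found this radius for the vector integer problem with fixed surcharges in the $l_1$ and $l_\infty$ metrics. Emelichev and Kuzmin [2] later gave a formula for linear criteria and monotone norms, including the Hölder norms; see also [3] for Boolean problems. These formulas have one term for every competing solution. When the feasible set is given by inequalities, the number of terms can be exponential in the input length even with two variables. On the computational side, Chakravarti and Wagelmans [4] gave a polynomial method for polynomially solvable scalar 0–1 problems. Roland, De Smet and Figueira [5] computed the multicriteria $l_\infty$ radius by inverse optimization. Kuzmin [6] proved intractability for the multicriteria maximum cut problem, where the dimension is unbounded.

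Our aim is to strengthen the theorem of [1], and its Hölder version, by replacing the feasible set in the formula with a subset constructed in polynomial time. We assume that the feasible set consists of the integer points of a polytope of fixed dimension. For the pairs $(p,r)$ listed in the abstract we construct a subset that gives the radius to any prescribed number of binary places. It gives the exact radius if $r$ is an integer or $\infty$, or if the number of criteria is fixed. For all other rational pairs, and at least six variables, no such construction exists unless $\mathrm P=\mathrm{NP}$.

Several ideas come from integer programming in fixed dimension. The division into cells follows Cook, Hartmann, Kannan and McDiarmid [8]. The plan of covering a polytope by small cells and then cutting at integer points is that of Ari and Hildebrand [10]. They proved that integer quadratic programming over a polytope is polynomial in fixed dimension, a result obtained independently by Wei (see the account in [11]). Lemma 6 is a variant of the centerpoint method [12]. The hardness proof uses the quartic encoding of quadratic congruences found in [13].

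The cases with an exponent $1$ or $\infty$ are also within reach of classical convex or concave integer minimization, and the case $p=r=2$ is within reach of [10]. The main new points are the remaining polynomial cases (Lemmas 3–5) and the hardness of all the other cases (Lemma 7).

## 2 Base definitions and properties

Let $X\subset\mathbf Z^n_+$ be finite, $|X|>1$, and let $C,D\in\mathbf R^{m\times n}$. For $y\in X$ let $\tilde y\in\{0,1\}^n$ be the indicator vector of the positive coordinates of $y$. The problem $Z^m(C,D)$ with fixed surcharges has the vector criterion
$$f(y)=Cy+D\tilde y\to\min_{y\in X}.$$
A solution $y$ *dominates* $x$ if $f(y)\le f(x)$ and $f(y)\ne f(x)$. Undominated solutions are called *efficient* and form the Pareto set $P^m(C,D)$.

Let $p,r\in[1,\infty]$, and define $q$ by $1/p+1/q=1$. We regard a perturbing pair $(C',D')$ as an $m\times 2n$ matrix with rows $(C'_i,D'_i)$ and put
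$$\|(C',D')\|_{p,r}=\big\|\big(\|(C'_1,D'_1)\|_p,\dots,\|(C'_m,D'_m)\|_p\big)\big\|_r .$$
The two metrics of [1] correspond to $p=r=1$ and $p=r=\infty$. The *stability radius* of $x\in P^m(C,D)$ is
$$\rho=\rho^m_{p,r}(x,C,D)=\inf\{\|(C',D')\|_{p,r}:\ x\notin P^m(C+C',D+D')\}.$$

The efficient solution $x$ is fixed from now on. For $y\in X\setminus\{x\}$ put
$$z(y)=(y-x,\ \tilde y-\tilde x),\qquad g(y)=f(y)-f(x)=(C,D)z(y),$$
$$R(y)=\frac{\|g^+(y)\|_r}{\|z(y)\|_q},$$
where $g_i^+=\max\{g_i,0\}$.

Except in Lemma 1, we assume that $X=\Pi\cap\mathbf Z^n$, where $\Pi\subset\mathbf R^n_+$ is a bounded polyhedron given by inequalities with integer coefficients, and that $C,D$ are integer matrices. Rational data reduce to this case by scaling. Let $L$ be the binary length of $(\Pi,C,D,x)$. Unless stated otherwise, $n,p,r$ are fixed, the exponents are rational or infinite, and $m$ is part of the input. Implied constants may depend on the fixed quantities. By Cramer's rule we can compute an integer $H=2^{O(L)}$, $H\ge2$, with $\Pi\subset[0,H]^n$.

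Denote by $\mathcal T$ the set of pairs $(p,r)$ satisfying at least one of the conditions
$$p\in\{1,\infty\};\qquad r\in\{1,\infty\};\qquad p\ge2\ \text{ and }\ 2\le r\le3;\qquad (p,r)=(3/2,3).$$
In terms of $q$, the last two conditions read $q\le2\le r\le3$ and $q=r=3$.

We use two published results and an elementary expansion.

**Property 1** ([7–9]). *For fixed $n$, given a rational polytope in $\mathbf R^n$ by inequalities, one can decide in polynomial time whether it contains an integer point and list the vertices of the convex hull of its integer points.*

By substitution, the same holds for the points of any coset of $M\mathbf Z^n$ in $\mathbf Z^n$.

**Property 2** ([14]). *Given integers $0\le a<b$ and $c\ge1$, it is NP-complete to decide whether $y^2\equiv a\pmod b$ for some integer $y$ with $1\le y\le c$.*

**Property 3.** *Let $1\le\nu<\infty$. If a random variable $\zeta$ takes finitely many values, $\mathbf E\zeta=0$ and $|\zeta|\le\tau$, then, as $\tau\to0$,*
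$$\big(\mathbf E(1+\zeta)^\nu\big)^{1/\nu}=1+\frac{\nu-1}{2}\mathbf E\zeta^2+\frac{(\nu-1)(\nu-2)}{6}\mathbf E\zeta^3+\frac{(\nu-1)(\nu-2)(\nu-3)}{24}\mathbf E\zeta^4-\frac{(\nu-1)^3}{8}(\mathbf E\zeta^2)^2+O(\tau^5).$$

This follows by applying the binomial series twice.

## 3 Lemmas

The first lemma is the formula of [1, 2] in our notation. We include its proof for completeness.

**Lemma 1.** *For any finite $X$, real $C,D$ and $p,r\in[1,\infty]$,*
$$\rho=\min_{y\in X\setminus\{x\}}R(y).\tag{1}$$

**Proof.** Suppose that $y$ dominates $x$ after the perturbation $(C',D')$. Then $g_i(y)+(C_i',D_i')z(y)\le0$ for all $i$. Hölder's inequality gives $g_i^+(y)\le\|(C_i',D_i')\|_p\|z(y)\|_q$, and so $\|(C',D')\|_{p,r}\ge R(y)$.

Conversely, let $y\ne x$ and $\varepsilon>0$. Choose a row $h$ with $\|h\|_p=1$ and $hz(y)=\|z(y)\|_q$. The rows
$$(C'_i,D'_i)=-\frac{g_i^+(y)+\varepsilon}{\|z(y)\|_q}\,h$$
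make $y$ strictly better than $x$ in every criterion. The norm of this pair tends to $R(y)$ as $\varepsilon\to0$. ∎

Next we divide the competing solutions into cells. Let $\delta\le1/4$ be the reciprocal of a positive integer. Put $a_1=1$ and $a_{k+1}=\lfloor(1+\delta)a_k\rfloor+1$. The *blocks* are the set $\{0\}$, the intervals $[a_k,a_{k+1}-1]$ and their negatives. Every integer lies in exactly one block, and numbers $s,s'$ in the same block satisfy
$$|s'-s|\le\delta|s|.\tag{2}$$

For $e\in\{0,1\}^n$ define the affine maps $z^e(y)=(y-x,e-\tilde x)$ and $g^e(y)=(C,D)z^e(y)$. Let $\mathcal L_e$ consist of the coordinates $y_j$, the slacks of the inequalities defining $\Pi$, and all the functions
$$g_i^e,\qquad z_j^e,\qquad g_i^e-g_k^e,\qquad z_j^e\pm z_k^e .$$
A *cell* is a nonempty polytope obtained by choosing $e$ and confining each function of $\mathcal L_e$ to one block, subject to three requirements:

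- the blocks of the slacks are nonnegative;
- the block of $y_j$ is $\{0\}$ if $e_j=0$ and is positive if $e_j=1$;
- at least one function $y_j-x_j$ has a nonzero block.

The sets of integer points of the cells partition $X\setminus\{x\}$.

Every function of $\mathcal L_e$ has constant sign on a cell $Q$. Call $Q$ *null* if no $g_i^e$ is positive on it. In this case $R=0$ at all its integer points. For any other cell put
$$u_Q=\Big(\sum_{i:\ g_i^e>0\text{ on }Q}(g_i^e)^r\Big)^{1/r},\qquad v_Q=\Big(\sum_{j:\ z_j^e\neq0\text{ on }Q}|z_j^e|^q\Big)^{1/q},\qquad F_Q=\frac{u_Q}{v_Q}.$$
If $r=\infty$, we instead take for $u_Q$ one function $g_i^e$ that is largest throughout $Q$. If $q=\infty$, we take for $v_Q$ one function $\pm z_j^e$ that is largest throughout $Q$. These functions exist because $\mathcal L_e$ contains the relevant sums and differences. We treat them as sums with one term and exponent $1$. The function $F_Q$ is smooth near $Q$ and equals $R$ at the integer points of $Q$.

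**Lemma 2.** *The cells can be listed in time polynomial in $L$ and $1/\delta$. Let $y^*,y$ be integer points of a non-null cell $Q$, and put $y(t)=y^*+t(y-y^*)$. Then for each $\ell\in\mathcal L_e$*
$$\ell(y(t))=\ell(y^*)(1+\theta_\ell t),\qquad|\theta_\ell|\le\delta.\tag{3}$$
*For $t\in\{-1,0,1,2\}$ we have $y(t)\in X\setminus\{x\}$ and $R(y(t))=F_Q(y(t))$.*

**Proof.** Fix $e$. There are $O(L^2)$ functions in $\mathcal L_e$. Each has absolute value $2^{O(L)}$ on $\Pi$, so its range meets $O(L/\delta)$ blocks. Different cells therefore lie in different regions of an arrangement of $N=O(L^3/\delta)$ hyperplanes of the form $\ell=\pm(a_k-1/2)$. There are $O(N^n)$ such regions.

To list the cells, start with $\Pi$, impose the block conditions one function at a time, and discard empty polytopes by linear programming. The same bound on their number holds at each stage.

Relation (3) follows from (2). Since $1+\theta_\ell t>0$ on $[-1,2]$, every function of $\mathcal L_e$ has the same sign at $y(t)$ as on $Q$. These signs determine feasibility, the vector $\tilde y$, the condition $y\ne x$ and the expression for $R$. ∎

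The next identity is the source of the exponents $2$ and $3$ in the definition of $\mathcal T$.

**Lemma 3.** *Let $1\le\nu<\infty$ and $u(t)=(\sum_i\ell_i(t)^\nu)^{1/\nu}$, where the $\ell_i$ are positive affine functions on an interval. At a point $t$, let $\xi$ take the value $\ell_i'/\ell_i$ with probability $(\ell_i/u)^\nu$, and put $\zeta=\xi-\mathbf E\xi$. Then*
$$u'=u\,\mathbf E\xi,\qquad u''=(\nu-1)u\,\mathbf E\zeta^2,\tag{4}$$
$$(u^3)^{(4)}=9(3-\nu)u(u'')^2+3(\nu-1)(\nu-2)(\nu-3)u^3\,\mathbf E\zeta^4.\tag{5}$$
*In particular, $(u^3)^{(4)}\ge9u(u'')^2$ for $1\le\nu\le2$, and $(u^3)^{(4)}\le9u(u'')^2$ for $2\le\nu\le3$.*

**Proof.** Put $\mu=\mathbf E\xi$ and
$$N(s)=\big(\mathbf E(1+s\zeta)^\nu\big)^{1/\nu}=1+b_2s^2+b_3s^3+b_4s^4+O(s^5).$$
By Property 3,
$$b_2=\frac{\nu-1}2\mathbf E\zeta^2,\qquad b_4=\frac{(\nu-1)(\nu-2)(\nu-3)}{24}\mathbf E\zeta^4-\frac{\nu-1}2b_2^2 .$$
For small $s$ we have
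$$\frac{u(t+s)}{u(t)}=(1+\mu s)\,N\Big(\frac s{1+\mu s}\Big),$$
which gives (4). The cube of the right side is
$$(1+\mu s)^3+3b_2s^2(1+\mu s)+3b_3s^3+3(b_4+b_2^2)s^4+O(s^5).$$
Hence $(u^3)^{(4)}=72(b_4+b_2^2)u^3$. Substituting the value of $b_4$ and $b_2=u''/(2u)$ gives (5). The two inequalities follow from the signs of $2-\nu$ and $(\nu-1)(\nu-2)(\nu-3)$. ∎

**Lemma 4.** *There is an absolute constant $\eta>0$ with the following property. Suppose that $\varphi\in C^4[-1,2]$, that $\varphi(0)=0$, that $\varphi(-1),\varphi(1),\varphi(2)\ge0$, and that*
$$\varphi^{(4)}(t)\le\eta\max\{|\varphi(t)|,|\varphi'(t)|,|\varphi''(t)|\},\qquad -1\le t\le2.\tag{6}$$
*Then $\varphi'(1)\ge\varphi(1)/8$.*

**Proof.** Put $h=\varphi^{(4)}$. Write $\varphi=T+I$, where $T$ is the cubic Taylor polynomial at $1$ and
$$I(t)=\frac16\int_1^t(t-s)^3h(s)\,ds.$$
Every cubic polynomial satisfies $T'(1)=\frac16T(-1)-T(0)+\frac12T(1)+\frac13T(2)$. Therefore
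$$\varphi'(1)=\frac{\varphi(-1)}6+\frac{\varphi(1)}2+\frac{\varphi(2)}3-\int_{-1}^2K(s)h(s)\,ds,\tag{7}$$
where
$$36K(s)=\begin{cases}(s+1)^3,&-1\le s\le0,\\ 1+3s+3s^2-5s^3,&0\le s\le1,\\ 2(2-s)^3,&1\le s\le2.\end{cases}$$
With $\omega(s)=(\min\{1,s+1,2-s\})^3$ we have $\omega/36\le K\le\omega/4$. Put
$$\sigma=\varphi(-1)+\varphi(1)+\varphi(2),\qquad J_\pm=\int_{-1}^2\omega\max\{\pm h,0\}\,ds,\qquad J=J_++J_-.$$

If $t\in[-1,2]$ and $s$ lies between $1$ and $t$, then $|t-s|\le2$, $|t-s|^3\le8\omega(s)$ and $\omega(t)\le\omega(s)$. It follows that
$$|I(t)|\le2J,\qquad\omega(t)|I^{(j)}(t)|\le2J\quad(j=0,1,2).$$
The first inequality gives $|T|\le\sigma+2J$ at the points $-1,0,1,2$. By Lagrange interpolation, $|T|$, $|T'|$ and $|T''|$ are bounded on $[-1,2]$ by an absolute multiple of $\sigma+J$. Hence there is an absolute constant $c_0$ such that
$$\omega(t)|\varphi^{(j)}(t)|\le c_0(\sigma+J),\qquad j=0,1,2.$$

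Take $\eta=1/(30c_0)$. Then (6) gives $J_+\le3\eta c_0(\sigma+J)=(\sigma+J)/10$, that is, $J_+\le(\sigma+J_-)/9$. By (7),
$$\varphi'(1)\ge\frac\sigma6-\frac{J_+}4+\frac{J_-}{36}\ge\frac{5\sigma}{36}\ge\frac{\varphi(1)}8 .\qquad ∎$$

**Lemma 5.** *There is an absolute constant $\delta_0>0$ such that the following holds for $\delta=\delta_0$ and all $(p,r)\in\mathcal T$. If the minimum in (1) is attained at a point $y^*$ of a non-null cell $Q$, then*
$$\nabla F_Q(y)\cdot(y-y^*)\ge\frac{R(y)-\rho}{48}\qquad\text{for all }y\in Q\cap\mathbf Z^n.\tag{8}$$

**Proof.** With $y(t)$ as in Lemma 2, put
$$u(t)=\frac{u_Q(y(t))}{u_Q(y^*)},\qquad v(t)=\frac{v_Q(y(t))}{v_Q(y^*)},\qquad w=\frac uv .$$
Then $F_Q(y(t))=\rho\,w(t)$. Lemma 2 and the minimality of $y^*$ give $w(0)=1$ and $w(-1),w(1),w(2)\ge1$. We must show that $w'(1)\ge(w(1)-1)/48$.

By (3), the variable $\xi$ of Lemma 3 satisfies $|\xi|\le2\delta$ on $[-1,2]$. Thus, whatever the number of summands,
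$$|u-1|\le2\delta,\qquad|u'/u|\le2\delta,\qquad0\le u''/u\le4(\nu-1)\delta^2,\tag{9}$$
where $\nu$ is the exponent of $u$. The same holds for $v$ with its own exponent. We shall take $\delta_0\le1/96$.

*Case 1: $r\in\{1,\infty\}$.* Here $u$ is affine, so $u-v$ is concave. It is nonnegative at $-1$ and $2$ and vanishes at $0$. Hence it vanishes on $[-1,2]$, and $w\equiv1$.

*Case 2: $q\in\{1,\infty\}$.* Here $\varphi=u-v$ is convex and $\varphi(0)=0$, so $\varphi'(1)\ge\varphi(1)\ge0$. At $t=1$ we get
$$w'=\frac{\varphi'-\varphi v'/v}{v}\ge(1-2\delta)(w-1).$$

*Case 3: $1<q\le2\le r\le3$, or $q=r=3$.* Put $U=u^3$, $V=v^3$ and $\varphi=U-V$. We first verify (6). If $q=r=3$, it holds because $\varphi$ is a polynomial of degree at most three. Otherwise consider
$$\Phi(s_0,s_1,s_2)=\frac1{s_0}\Big(s_2-\frac{2s_1^2}{3s_0}\Big)^2.$$
Direct differentiation gives $9u(u'')^2=\Phi(U,U',U'')$, and likewise for $v$. By Lemma 3,
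$$\varphi^{(4)}\le\Phi(U,U',U'')-\Phi(V,V',V'').$$
The gradient of $\Phi$ vanishes at $(1,0,0)$, so $\|\nabla\Phi\|_1\le\eta$ on some cube centered there. Both exponents are at most $3$. By (9), we can therefore choose an absolute $\delta_0$ so that both triples lie in this cube for all $t\in[-1,2]$. The mean value theorem now gives (6).

Lemma 4 yields $\varphi'(1)\ge\varphi(1)/8$. Since $|V'/V|\le6\delta\le1/16$, at $t=1$ we obtain
$$3w^2w'=\frac{\varphi'-\varphi V'/V}{V}\ge\frac{\varphi}{16V}=\frac{w^3-1}{16}\ge\frac{w^2(w-1)}{16}.\qquad ∎$$

Inequality (8) is available only at integer points, so we need a search that visits only such points.

**Lemma 6.** *Let $Q\subset[0,H]^n$ be a rational polytope, and let a rule assign a vector $\psi(y)\in\mathbf Z^n$ to each $y\in Q\cap\mathbf Z^n$. With $O(\log H)$ applications of the rule one can construct a set $Y_Q\subset Q\cap\mathbf Z^n$ such that*
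$$\forall\,y^*\in Q\cap\mathbf Z^n\quad\exists\,y\in Y_Q\qquad\psi(y)\cdot(y-y^*)\le0 .$$
*The additional time is polynomial in $\log H$ and in the binary lengths of $Q$ and of the vectors returned.*

**Proof.** Put $M=(n+1)!$. For each of the $M^n$ cosets $\Lambda$ of $M\mathbf Z^n$, start with $S=Q\cap\Lambda$ and repeat the following step while $S\ne\emptyset$.

List the vertices of $G=\operatorname{conv}S$ by Property 1, and let $d=\dim G$. Choose $d+1$ vertices spanning a simplex $\Delta$ of largest $d$-dimensional volume. Its barycenter $y$ is an integer point of $Q$, since the vertices are congruent modulo $M$ and $d+1$ divides $M$. Add $y$ to $Y_Q$ and replace $S$ by
$$\{y'\in S:\ \psi(y)\cdot(y-y')\ge1\}.$$
Each removed point satisfies the required inequality, so it remains to count the steps.

If $\psi(y)\cdot(y-y')=0$ for all $y'\in G$, as happens when $d=0$, then $S$ becomes empty. Otherwise the new convex hull lies in $G'=\{y'\in G:\psi(y)\cdot(y-y')>0\}$. By the maximality of $\Delta$, the barycentric coordinates $\lambda_i$ of any $y'\in G$ with respect to $\Delta$ satisfy $|\lambda_i|\le1$. The point $y-(y'-y)/d$ has barycentric coordinates $(1-\lambda_i)/d\ge0$, so it lies in $\Delta$. This homothety maps $G'$ into $G\setminus G'$, whence
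$$\operatorname{vol}_dG'\le\frac{\operatorname{vol}_dG}{1+d^{-d}}.$$
A $d$-dimensional polytope with integer vertices in $[0,H]^n$ has volume between $1/d!$ and $(2\sqrt nH)^d$. Hence after $O(\log H)$ steps the dimension drops or $S$ becomes empty. ∎

The last lemma shows that outside $\mathcal T$ a ratio of norms can imitate the squared deviation from a parabola.

**Lemma 7.** *Let $(p,r)\notin\mathcal T$ be a rational pair. There are a rational $\alpha>0$ and affine maps $A:\mathbf R^2\to\mathbf R^4$, $B:\mathbf R^2\to\mathbf R^3$, with real algebraic coefficients and positive constant terms, such that*
$$\frac{\|A(s,t)\|_r}{\|B(s,t)\|_q}=1+\alpha(s^2-t)^2+O(\tau^5)\tag{10}$$
*uniformly for $|s|\le\tau$, $|t|\le\tau^2$, as $\tau\to0$.*

**Proof.** Note that $1<q,r<\infty$. For $\nu,\kappa>1$ and real $\lambda,\mu$, let $\zeta$ take the values
$$\pm s\sqrt{\kappa/(\nu-1)}+\lambda(\kappa-1)t\quad\text{with probability }\frac1{2\kappa}\text{ each},$$
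$$(-\lambda\pm\mu)t\quad\text{with probability }\frac{\kappa-1}{2\kappa}\text{ each}.$$
Then $\mathbf E\zeta=0$ and
$$\mathbf E\zeta^2=\frac{s^2}{\nu-1}+(\kappa-1)\Big(\lambda^2+\frac{\mu^2}\kappa\Big)t^2,$$
$$\mathbf E\zeta^3=\frac{3\lambda(\kappa-1)}{\nu-1}s^2t+O(\tau^6),\qquad\mathbf E\zeta^4=\frac{\kappa s^4}{(\nu-1)^2}+O(\tau^6).$$
By Property 3, the quantity $(\mathbf E(1+\zeta)^\nu)^{1/\nu}$ equals
$$1+\frac{s^2}2+\chi(\nu,\kappa)s^4+\frac{(\nu-2)(\kappa-1)\lambda}2s^2t+\frac{(\nu-1)(\kappa-1)}2\Big(\lambda^2+\frac{\mu^2}\kappa\Big)t^2+O(\tau^5),$$
where
$$\chi(\nu,\kappa)=\frac{(\nu-2)(\nu-3)}{24(\nu-1)}\,\kappa-\frac{\nu-1}8 .$$
For small $\tau$ this quantity is the $l_\nu$ norm of four affine functions, namely the values of $1+\zeta$ multiplied by the $\nu$-th roots of their probabilities. If $\mu=0$, the last two values merge and three functions suffice.

Define $A$ by the parameters $(r,\kappa,\lambda,\mu)$ and $B$ by $(q,\kappa',\lambda',0)$. Then
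$$\|A\|_r-\|B\|_q=\alpha s^4+\beta s^2t+\gamma t^2+O(\tau^5),$$
where
$$\alpha=\chi(r,\kappa)-\chi(q,\kappa'),\qquad2\beta=(r-2)(\kappa-1)\lambda-(q-2)(\kappa'-1)\lambda',$$
$$2\gamma=(r-1)(\kappa-1)(\lambda^2+\mu^2/\kappa)-(q-1)(\kappa'-1)\lambda'^2 .$$

We first choose rational $\kappa,\kappa'>1$ with $\alpha>0$. Since $(p,r)\notin\mathcal T$, one of the following cases occurs.

- If $r\notin[2,3]$, take $\kappa'=2$ and $\kappa$ large.
- If $2<q<3$, take $\kappa=2$ and $\kappa'$ large.
- If $2\le r\le3\le q$ and $r<q$, take $\kappa$ and $\kappa'$ close to $1$. This suffices because $24\chi(\nu,1)=\frac2{\nu-1}-2\nu-1$ is strictly decreasing.

Since $(q,r)\ne(2,2)$, the coefficient $\beta$ is a nonzero linear form in $(\lambda,\lambda')$. For $\mu=0$, the quadratic form $\gamma$ is negative on a nonempty open set. Choose a rational point of this set with $\beta\ne0$, and multiply it by a scalar so that $\beta=-2\alpha$. Then $\gamma$ is still negative, and we can choose $\mu$ with rational square so that $\gamma=\alpha$. Dividing by $\|B\|_q=1+O(\tau^2)$ gives (10). ∎

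## 4 Formulas of polynomial length for the stability radius

**Theorem.** *Fix the number of variables $n$ and exponents $p,r\in[1,\infty]$, each rational or infinite. Let $X=\Pi\cap\mathbf Z^n$, $C$ and $D$ be given as in Section 2, and let $x\in P^m(C,D)$.*

*1. Let $(p,r)\in\mathcal T$. For any $m\ge1$ and $k\ge1$ one can construct, in time polynomial in $L$ and $k$, a set $Y\subset X\setminus\{x\}$ such that*
$$0\le\min_{y\in Y}R(y)-\rho^m_{p,r}(x,C,D)\le2^{-k}.\tag{11}$$
*If $r$ is an integer or $\infty$, or if $m$ is fixed, one can construct in time polynomial in $L$ a set $Y\subset X\setminus\{x\}$ such that*
$$\rho^m_{p,r}(x,C,D)=\min_{y\in Y}\frac{\|(f(y)-f(x))^+\|_r}{\|(y-x,\ \tilde y-\tilde x)\|_q}.\tag{12}$$

*2. Let $(p,r)\notin\mathcal T$ and $n\ge6$, and fix $m\ge4$. It is NP-hard to decide whether $\rho^m_{p,r}(x,C,D)\le\rho_0$ for a given rational $\rho_0$, even if $D=0$ and $x$ is the only efficient solution. Unless $\mathrm P=\mathrm{NP}$, no set satisfying (11) or (12) can be constructed within the time bounds of part 1.*

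**Proof.** *1. The case $(p,r)\in\mathcal T$.* List the cells for $\delta=\delta_0$, and use Property 1 to discard those without integer points. If a null cell remains, then $\rho=0$, and any of its integer points forms the required set.

Otherwise apply Lemma 6 to each cell $Q$ with the following rule. At an integer point $y$, compute a rational vector within $2^{-k}/(48H)$ of $\nabla F_Q(y)$ in the $l_1$ norm, and obtain $\psi(y)$ by multiplying it by a positive common denominator. This takes time polynomial in $L$ and $k$, because the exponents are fixed rationals and the affine functions occurring in $u_Q$ and $v_Q$ have absolute values between $1$ and $2^{O(L)}$ at $y$. Let $Y$ be the union of the sets $Y_Q$.

Let $y^*$ attain the minimum in (1), and let $Q$ be its cell. By Lemma 6, some $y\in Y_Q$ satisfies $\psi(y)\cdot(y-y^*)\le0$. Since $\|y-y^*\|_\infty\le H$, it follows that
$$\nabla F_Q(y)\cdot(y-y^*)\le2^{-k}/48.$$
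Lemma 5 gives $R(y)\le\rho+2^{-k}$. Together with Lemma 1, this proves (11).

Now let $r$ be an integer or $\infty$, or let $m$ be fixed. Then $\|g^+(y)\|_r$ and $\|z(y)\|_q$ are obtained from nonnegative integers by a bounded number of additions and fixed positive rational powers. They are thus algebraic integers of bounded degree, and all their conjugates have modulus at most $2^{O(L)}$. For any $y,y'\in X\setminus\{x\}$ the same is true of
$$\|g^+(y)\|_r\|z(y')\|_q-\|g^+(y')\|_r\|z(y)\|_q .$$
If this number is nonzero, the product of its conjugates is a nonzero integer, so its modulus is at least $2^{-O(L)}$. Distinct values of $R$ therefore differ by at least $2^{-O(L)}$. For a suitable $k=O(L)$, inequality (11) implies (12).

*2. The case $(p,r)\notin\mathcal T$.* It suffices to treat $n=6$ and $m=4$, since variables fixed at zero and identically zero criteria do not change $R$. Let $a,b,c$ be an instance of the problem in Property 2. Its answer is positive exactly when
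$$E(y_1,y_2)=y_1^2-a-by_2$$
vanishes at an integer point of the box $1\le y_1\le c$, $0\le y_2\le c^2$.

Take $\alpha,A,B$ from Lemma 7 and put
$$W=a+bc,\qquad\varepsilon=\frac1{K_1W^5},\qquad M=K_2W^2\varepsilon^{-4},$$
where $K_1,K_2$ are large integers depending only on $p$ and $r$. Substitute
$$s=\varepsilon y_1,\qquad t=\varepsilon^2(a+by_2).$$
On the box we have $|s|\le\tau$ and $|t|\le\tau^2$ for $\tau=\varepsilon W$. Moreover, $\tau^5=\varepsilon^4/K_1$ and $s^2-t=\varepsilon^2E$. Hence, for large $K_1$, all components of $A$ and $B$ lie between two positive constants on the box, and
$$\Big|\frac{\|A\|_r}{\|B\|_q}-1-\alpha\varepsilon^4E^2\Big|\le\frac{\alpha\varepsilon^4}8.\tag{13}$$

Regard $MA_i$ and $MB_j$ as affine functions of $(y_1,y_2)$. Replace each coefficient by an integer at distance at most $1$, and multiply the constant terms by a new variable $y_0$. This gives integer linear forms $\hat A_i$, $\hat B_j$ in $(y_0,y_1,y_2)$. They are computable in polynomial time, since the coefficients of $A$ and $B$ are fixed algebraic numbers. For $y_0=1$ they differ from $MA_i$ and $MB_j$ by at most $3W^2$ on the box. In particular they are positive there if $K_2$ is large.

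Let $X$ consist of the vectors $(y_0,\dots,y_5)\in\mathbf Z_+^6$ with
$$y_0\le1,\qquad y_0\le y_1\le cy_0,\qquad y_2\le c^2y_0,\qquad y_{2+j}=\hat B_j(y_0,y_1,y_2)\quad(j=1,2,3).$$
Let $f_i=\hat A_i$ for $i=1,\dots,4$, so that $D=0$. The set $X$ contains $x=0$ and exactly one further solution, with $y_0=1$, for each integer point of the box. All criteria are positive at these further solutions, so $x$ is the only efficient solution.

For $y\ne x$, three coordinates of $z(y)$ are the $\hat B_j$, and the other nine lie in $[0,W^2]$. Thus
$$\|g^+(y)\|_r=M\|A\|_r+O(W^2),\qquad\|z(y)\|_q=M\|B\|_q+O(W^2).$$
Consequently $R(y)$ differs from $\|A\|_r/\|B\|_q$ by $O(\varepsilon^4/K_2)$. For large $K_2$, inequality (13) gives
$$|R(y)-1-\alpha\varepsilon^4E(y_1,y_2)^2|\le\alpha\varepsilon^4/4 .$$

By Lemma 1, $\rho\le1+\alpha\varepsilon^4/4$ if the congruence has a solution in the given range, and $\rho\ge1+3\alpha\varepsilon^4/4$ otherwise. The threshold $\rho_0=1+\alpha\varepsilon^4/2$ separates the two cases. Since $\log(1/\varepsilon)=O(1+\log W)$, they are also distinguished in polynomial time by a set satisfying (12), or satisfying (11) with a suitable $k=O(1+\log W)$. ∎

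## 5 Corollaries

For $y\ne x$ we have $\|z(y)\|_\infty=\|y-x\|_\infty$. Also $\max_ig_i(y)\ge0$, because $x$ is efficient. The theorem of [1] therefore takes the following stronger form.

**Corollary 1.** *For fixed $n$ and any $m$, one can construct in polynomial time a set $Y\subset X\setminus\{x\}$ such that*
$$\rho^m_{1,1}(x,C,D)=\min_{y\in Y}\frac{\sum_ig_i^+(y)}{\|y-x\|_\infty},\qquad\rho^m_{\infty,\infty}(x,C,D)=\min_{y\in Y}\frac{\max_ig_i(y)}{\|y-x\|_1+\|\tilde y-\tilde x\|_1}.$$

For fixed $m$, the separation argument in part 1 also allows $R(y)$ to be compared exactly with a rational number in polynomial time. Taking $p=r$, we obtain the classification for the ordinary Hölder norms.

**Corollary 2.** *Fix $n\ge6$, $m\ge4$ and a rational or infinite $p\ge1$, and measure perturbations by the $l_p$ norm of all their entries. Deciding whether the stability radius is at most a given rational number takes polynomial time for $p\in\{1\}\cup[2,3]\cup\{\infty\}$. It is NP-hard for $1<p<2$ and for $3<p<\infty$.*

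The quasistability radius and the strong quasistability radius are, respectively, the least and the greatest of the stability radii of the efficient solutions [1]. In the instances of part 2 both equal $\rho$.

**Corollary 3.** *For rational $(p,r)\notin\mathcal T$ and fixed $n\ge6$, $m\ge4$, it is NP-hard to compare either of these two radii with a given rational number.*

The hardness arises only when high accuracy is required. By (2), integer points $y,y^*$ of one cell satisfy $g_i^+(y)\le(1+\delta)g_i^+(y^*)$ and $|z_j(y)|\ge(1-\delta)|z_j(y^*)|$. Taking one integer point from every cell that has one, as is done for polynomial objectives in [15], gives the next statement.

**Corollary 4.** *For fixed $n$ and any integer $N\ge4$, one can construct in time polynomial in $L$ and $N$ a set $Y\subset X\setminus\{x\}$ such that, for all $p,r\in[1,\infty]$ simultaneously,*
$$\rho\le\min_{y\in Y}R(y)\le\frac{N+1}{N-1}\,\rho .$$

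All our proofs remain valid when the last $n$ coordinates of $z(y)$ are deleted. This covers the linear problem of [2].

**Corollary 5.** *The theorem holds, with the same set $\mathcal T$, for the criterion $f(y)=Cy$ when only $C$ is perturbed. The denominator of $R(y)$, and that in (12), is then $\|y-x\|_q$.*

Unless $\mathrm P=\mathrm{NP}$, the assumption that $n$ is fixed cannot be dropped for any pair $(p,r)$. Take Boolean variables $y_0,\dots,y_{l+1}$, the constraints $y_j\le y_0$ for $1\le j\le l$ and $\sum_{j=1}^la_jy_j=by_0$, and the single criterion $y_{l+1}$. By Lemma 1, the radius of $x=0$ is zero exactly when the subset sum instance $(a_1,\dots,a_l;b)$ is solvable.

## 6 Examples

**Example 1.** Let $N\ge1$ be an integer, and let
$$X=\{y\in\mathbf Z_+^3:\ y_1+y_2=2Ny_3,\ y_3\le1\},\qquad f(y)=(y_1,y_2),\qquad x=0.$$
Formula (1) has $2N+1$ terms, while the set $Y$ of the theorem has size polynomial in $\log(N+1)$.

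For $p=r=1$ we have $R(y)=2N/\max\{y_1,y_2\}$. Thus $\rho=1$, and the minimum is attained at the vertices $(2N,0,1)$ and $(0,2N,1)$ of $\operatorname{conv}X$. For $p=r\ge2$ we have
$$R(y)^{-q}\le\Big(\frac{\|(y_1,y_2)\|_q}{\|(y_1,y_2)\|_p}\Big)^q+\frac4{\|(y_1,y_2)\|_p^q},$$
with equality if $y_1,y_2>0$. Both summands are largest at $y_1=y_2=N$, and the second is largest only there. Hence
$$\rho=\frac{2^{1/p}N}{(2N^q+4)^{1/q}},$$
and the only minimizer is $(N,N,1)$. So the vertices of $\operatorname{conv}X$ cannot in general serve as the set $Y$.

**Example 2.** Let $p=r=4$, so that $q=4/3$. In Lemma 7 take
$$\kappa=25,\qquad\kappa'=2,\qquad\lambda=0,\qquad\lambda'=-\tfrac12,\qquad\mu^2=\tfrac{25}{288}.$$
Near the origin,
$$\|A\|_4^4=1+2s^2+\tfrac{25}9s^4+\tfrac12t^2+O(t^4),$$
$$\|B\|_{4/3}^{4/3}=\tfrac14\big(1+\sqrt6s-\tfrac t2\big)^{4/3}+\tfrac14\big(1-\sqrt6s-\tfrac t2\big)^{4/3}+\tfrac12\big(1+\tfrac t2\big)^{4/3}.$$
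Expanding both norms gives
$$\frac{\|A\|_4}{\|B\|_{4/3}}=1+\frac{(s^2-t)^2}{12}+O(\tau^5).$$
These seven affine functions thus yield the NP-hardness of the stability radius in the $l_4$ metric.
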